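# Boosting Along a Fixed Error-Correcting Code

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaBoost.ECC algorithm of Guruswami and Sahai learns $k$ classes by training one binary weak hypothesis for each column of a code. We determine how far its training error bound can be improved to a bound in terms of the distance $d$ of the code, when the columns and their order are fixed in advance. We consider the worst case over training sets of any size and over weak hypotheses of error at most $1/2-\gamma$, with $k\ge3$ and $\gamma$ fixed and the code long.

For symmetric votes and $\gamma\le 1/12$, the worst-case error is $\exp(-\Theta(\gamma)^k d)$. For unsmoothed asymmetric votes, it is an inverse power of the $(k-3)$-fold iterated logarithm of $d$. Both lower bounds use codes of relative distance $1/2$. We also show that the best fixed code of length $n$ has worst-case error $\exp(-\Theta_\gamma(n/\log k))$. Thus every fixed code loses a factor of order $\log k$ in the exponent against columns chosen adaptively.

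## 1 Introduction

An output code, introduced by Dietterich and Bakiri [2], turns a problem with $k$ classes into $n$ binary problems, one for each column. If the codewords are at distance at least $d$, an example is classified correctly whenever fewer than $d/2$ of the binary hypotheses err on it.

Schapire [10] combined output codes with boosting by using one column in each round. Guruswami and Sahai [4] refined his method into AdaBoost.ECC and proved that its training error is at most
$$(k-1)\prod_{t=1}^n\Big(1-U_t\big(1-\sqrt{1-4\gamma^2}\big)\Big).$$
Here each weak hypothesis has error at most $1/2-\gamma$, and $U_t$ is the fraction of the current weight that lies on pairs of classes separated by column $t$. The bound holds for every sequence of columns. If the columns are chosen during the run, one can ensure $U_t\ge1/2$, and the error is at most $ke^{-\gamma^2n}$.

The first half of [4] bounds errors in terms of distance, but distance does not appear in this boosting bound. It is natural to try to join the two. For any fixed weights, the average of $U_t$ over the columns of a code is at least $d/n$, which suggests an error of $ke^{-2\gamma^2d}$. Using the best column of the code in each of $n$ rounds does achieve this.

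We show that taking the columns in a fixed order behaves very differently. Write $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, with $\ln^{(0)}d=d$. For fixed $k\ge3$ and $\gamma$, and large $d$ or $n$, we prove the following matching bounds.

| Code | Votes | Worst-case training error |
|---|---|---|
| worst of distance at least $d$ | symmetric, $\gamma\le1/12$ | $\exp(-\Theta(\gamma)^k d)$ |
| worst of distance at least $d$ | asymmetric | $(\ln^{(k-3)}d)^{-\Theta_{k,\gamma}(1)}$ |
| best of length $n$ | either | $\exp(-\Theta_\gamma(n/\log k))$ |

Each additional class costs the symmetric version a factor of order $\gamma$ in the exponent, and costs the asymmetric version a logarithm. The asymmetric version can converge only polynomially with three classes, and only polylogarithmically with four. In [4] it is regarded as the stronger version, because it makes at least as much progress in any one round. Over a whole run on a fixed code, the worst-case comparison is reversed.

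Our lower bounds use very large training sets, the unsmoothed votes of [4], and an adversarial weak learner that knows the code. The theorem of [4] covers all of these. We make no claim about typical data, or about weak learners that return the best hypothesis in a class.

The closest guarantees in terms of distance are those of Schapire and Singer [11] and Allwein, Schapire and Singer [1], whose boosting algorithm trains on all columns in every round. Later work on AdaBoost.ECC interprets it as gradient descent [13], changes the choice of columns [6, 7], or makes it totally corrective [5]. Zou and Xu [14] recently showed that an adaptively chosen column always retains a constant fraction of the weight in the related factorized AdaBoost.MH. Known lower bounds for boosting concern optimal boosters [3, 9] or convergence without a weak learning assumption [8]. We know of no earlier tight bounds for AdaBoost.ECC on a fixed code. The gap we find is similar in spirit to that between cyclic and randomized coordinate descent [12].

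**Organization.** Section 2 describes the algorithm. Section 3 proves the guarantees in terms of distance, and Section 4 constructs the matching examples. Section 5 treats the best fixed code.

## 2 Basics of AdaBoost.ECC

Let $Y=\{1,\dots,k\}$, with $k\ge3$, and let $0<\gamma<1/2$. A *coloring* is a nonconstant map $\mu:Y\to\{-1,+1\}$. It *cuts* the pair $\{y,l\}$ if $\mu(y)\ne\mu(l)$.

**Definition 1** *An $(n,k,d)$ code, where $d\ge1$, is a sequence of colorings $\mu_1,\dots,\mu_n$, its columns, that cuts every pair at least $d$ times.*

We describe the algorithm with unnormalized weights. Given examples $(x_i,y_i)$ for $1\le i\le m$, it keeps an entry $w(i,l)$ for each $l\neq y_i$, initially $1/m$. In round $t$, the entry is *active* if $\mu_t$ cuts $\{y_i,l\}$. The weak learner receives the labels $\mu_t(y_i)$, with each example weighted in proportion to the sum of its active entries. It returns a $\pm1$-valued hypothesis $h_t$ of weighted error $\varepsilon_t$.

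The algorithm sets $g_t=\alpha_t$ where $h_t=+1$, and $g_t=-\beta_t$ where $h_t=-1$. It multiplies every active entry by $\exp(-g_t(x_i)\mu_t(y_i))$. The final hypothesis is $\arg\max_l\sum_tg_t(x)\mu_t(l)$. There are two rules for the votes.

- The *symmetric* version takes $\alpha_t=\beta_t=\frac12\ln\frac{1-\varepsilon_t}{\varepsilon_t}$.
- The *asymmetric* version takes $\alpha_t$ to be half the logarithm of the ratio of correct to incorrect active weight among the examples with $h_t=+1$. It defines $\beta_t$ likewise from those with $h_t=-1$.

Equivalently, each asymmetric vote is the unique number that makes the correct and incorrect weights on its side equal after the update.

**Definition 2** *A $\gamma$-run on a code is an execution on a finite training set, using the columns in order, in which every $\varepsilon_t\le1/2-\gamma$ and every vote is defined and finite. Its error is the training error of the final hypothesis.*

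Example $i$ is misclassified if some final entry $w(i,l)$ exceeds $1/m$, and only if some such entry is at least $1/m$. For a pair $P$, let $W(P)$ be the sum of the entries with $\{y_i,l\}=P$. The total weight $\sum_PW(P)$ starts at $k-1$, and its final value bounds the error. We write $a$ for the total active weight of a round.

**Lemma 1** *A round of a $\gamma$-run of either version reduces the active weight to at most $(1-2\gamma^2)a$. A set of active entries of weight $b$ has weight at most $\sqrt{ab}$ after the round.*

**Proof:** Divide the active entries into cells according to whether $h_t$ is correct and, in the asymmetric version, according to the value of $h_t$. Each correct cell has an incorrect partner. A cell of weight $c_j$ whose partner has weight $c_j'$ is multiplied by $\sqrt{c_j'/c_j}$. By Cauchy–Schwarz, the new active weight is at most $2a\sqrt{\varepsilon_t(1-\varepsilon_t)}\le(1-2\gamma^2)a$. A portion $b_j\le c_j$ of a cell becomes at most $\sqrt{b_jc_j'}$, and Cauchy–Schwarz gives the second claim. □

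## 3 What Distance Guarantees

A pair can gain weight in a round that cuts it, provided a heavier pair is cut as well. To control this effect we follow a family of minimum cuts.

Fix a pair $P$ of positive weight. For $2\le r\le k$, consider the partitions of $Y$ into $r$ parts that separate $P$. Let $\kappa_r$ be the least total weight of the pairs that cross such a partition. Then $\kappa_k$ is the total weight, and
$$W(P)\le\kappa_r\le\kappa_k\le k .$$
In a round that cuts $P$ we have $\kappa_2\le a$.

Choose an optimal partition for each $r$. Call $r$ *aligned* if each of its parts is monochromatic under the current coloring. In that case all active pairs cross it. The index $k$ is always aligned. If $r$ is not aligned, splitting one part by color shows that
$$\kappa_{r+1}\le\kappa_r+a.\tag{1}$$

### 3.1 Symmetric votes

**Theorem 1** *Every symmetric $\gamma$-run on an $(n,k,d)$ code has error at most $k^3\exp(-(\gamma/9)^kd)$.*

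**Proof:** Let $\theta=\gamma/9$ and
$$\Psi=\sum_{r=2}^k\theta^{k-r}\ln\kappa_r.$$
We show that no round increases $\Psi$, and that a round cutting $P$ decreases it by at least $\gamma^2\theta^{k-2}$.

A round with vote $\alpha$ multiplies the active weight by $e^{-c}$, where $c=\ln\cosh\alpha\ge2\gamma^2$. Concavity of $\tanh$ also gives $c\ge\frac\alpha2\tanh\alpha\ge\alpha\gamma$.

The round multiplies the weight of each cut pair $P'$ by some $f(P')\in[e^{-\alpha},e^{\alpha}]$. We interpolate this update. At time $u\in[0,1]$, give $P'$ the weight $W(P')f(P')^u$, times a common factor that makes the active weight $e^{-cu}$ times its starting value. The logarithmic derivative of this weight is $\ln f(P')$, minus a weighted mean of $\ln f$, minus $c$. It is therefore at most $2\alpha$.

Each $\kappa_r$ is a minimum of finitely many smooth positive functions of $u$. It is Lipschitz, and for almost every $u$ its derivative is that of any optimal partition. Put $\pi_r=\min(1,a/\kappa_r)$, evaluated at time $u$.

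- If $r$ is aligned, then $(\ln\kappa_r)'=-c\pi_r$.
- Otherwise $(\ln\kappa_r)'\le2\alpha\pi_r$, and $\pi_r\le2\pi_{r+1}$ by (1).

Charge each unaligned index to the next larger aligned index $r$. The indices charged to $r$ contribute to $\Psi'$ at most
$$2\alpha\,\theta^{k-r}\pi_r\sum_{j\ge1}(2\theta)^j\le\frac{\alpha\gamma}2\theta^{k-r}\pi_r\le\frac c2\theta^{k-r}\pi_r .$$
Hence $\Psi'\le-\frac c2\sum_{r\text{ aligned}}\theta^{k-r}\pi_r\le0$. If $P$ is cut, then $\pi_2=1$, so the first aligned index has $\pi_r\ge2^{2-r}\ge\theta^{r-2}$. In this case $\Psi'\le-\gamma^2\theta^{k-2}$.

The coefficients of $\Psi$ sum to at most $2$. At the end of the run, therefore,
$$\ln W(P)\le\ln k-\tfrac12\gamma^2\theta^{k-2}d\le\ln k-\theta^kd.$$
Summing over the pairs proves the theorem. □

### 3.2 Asymmetric votes

An asymmetric vote can be arbitrarily large in a round that makes only constant progress, so the preceding argument fails. In this subsection, implied constants depend on $k$ and $\gamma$.

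**Lemma 2** *For $h\ge1$, a $\gamma$-run has $O(h^{k^2})$ rounds with $a\ge ke^{-h}$.*

**Proof:** Sort the pairs by decreasing weight, and let $\tau_i$ be the total weight of all but the first $i-1$. Consider a round whose first active pair is in position $j$. Then $a\le\tau_j\le k^2a$. For $i\le j$, the pairs counted in $\tau_i$ include all active pairs, so $\tau_i$ falls by at least $2\gamma^2a$. Sorting again can only lower it further. In particular, $\ln\tau_j$ falls by at least $\delta=2\gamma^2/k^2$.

Let $N=\lfloor h/\delta\rfloor+1$ and $v_i=\min\{N,\lfloor\delta^{-1}\ln(k/\tau_i)\rfloor\}$, with $v_i=N$ if $\tau_i=0$. If $v_j<N$, the round increases the vector $v$ lexicographically. If $v_j=N$, the entries from $j$ onward remain $N$ and the earlier ones do not decrease. A round with $a\ge ke^{-h}$ has $v_j<N$, and $v$ takes at most $(N+1)^{k^2}$ values. □

**Theorem 2** *There is $c=c(k,\gamma)>0$ such that, for all sufficiently large $d$, every asymmetric $\gamma$-run on an $(n,k,d)$ code has error at most $(\ln^{(k-3)}d)^{-c}$.*

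**Proof:** Put $\lambda_r=\ln(k/\kappa_r)$, and let $L$ be the final value of $\max\{1,\ln(k/W(P))\}$. Every $\lambda_r$ is at most $L$ at the end. We find bounds $M_r\ge L$ such that $\lambda_r\le M_r$ throughout the run. Since $\lambda_k$ never decreases, we may take $M_k=L$.

Suppose $M_r$ has been found, with $r\ge3$. Call a round *heavy* if $a\ge\kappa_r/2$, and let $N_r$ be the number of heavy rounds.

If a round is not heavy and starts with $\lambda_{r-1}>M_r+1$, then $\kappa_{r-1}+a<\kappa_r$. By (1), $r-1$ is aligned, so $\lambda_{r-1}$ does not decrease. In any round, Lemma 1 shows that the new value of $\kappa_{r-1}$ is at most
$$\kappa_{r-1}+\sqrt{a\kappa_{r-1}}\le2\sqrt{k\kappa_{r-1}}.$$
Thus $\lambda_{r-1}^{\rm old}\le2\lambda_{r-1}^{\rm new}+2$.

Now read the run backward. The quantity $\max\{\lambda_{r-1},M_r+1\}+2$ at most doubles at a heavy round, and does not increase at any other. We may therefore take
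$$M_{r-1}=(M_r+3)2^{N_r}.$$

For $r=k$, a heavy round multiplies the total weight by at most $1-\gamma^2$. So $N_k\le L/\gamma^2$ and $M_{k-1}\le e^{O(L)}$. For smaller $r$, Lemma 2 bounds $N_r$ by a polynomial in $M_r$. Hence $M_2\le\exp^{(k-2)}(O(L))$.

Every round cutting $P$ has $a\ge\kappa_2\ge ke^{-M_2}$. Lemma 2 now gives $d\le\exp^{(k-2)}(O(L))$. For large $d$, this means $W(P)\le k(\ln^{(k-3)}d)^{-\Omega(1)}$ at the end. Sum over the pairs. □

## 4 Codes on Which Boosting Is Slow

The idea can be seen with three classes. While classes 1 and 3 have the same color, the weight of $\{1,3\}$ is frozen and the other weights become tiny. When $\{1,3\}$ is next cut, it dominates the distribution. The weak learner can then err on the other examples almost for free, undoing what was learned about them. Each further class lets us nest this device once more.

### 4.1 A game for the weak learner

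We build runs by splitting examples into fractions, in the manner of Freund's lower bound [3]. We also use two asymmetric rounds to imitate one abstaining hypothesis in the sense of [11].

Fix $\rho>(1+2\gamma)/(1-2\gamma)$. A *move* consists of a coloring, a *gain* $\Lambda>1$, and *quotas* $(q_w,q_a,q_r)$ that sum to one. There are two kinds.

- A *plain* move has $\Lambda=\sqrt\rho$ and quotas proportional to $(1,0,\rho)$.
- A *double* move has any $\Lambda\ge\rho$ and quotas proportional to $(1,s,r)$, where
$$r=\frac{(1+\Lambda)\Lambda^2}{\rho+\Lambda},\qquad \eta=\frac{\Lambda(\rho-1)}{\rho+\Lambda},\qquad s=\eta+\frac{(1+\Lambda)(\Lambda-\rho)}{\rho-1}.$$

Direct calculation gives $0<\eta\le s$ and
$$\frac r{1+\eta}=\frac{\Lambda^2}\rho,\qquad\frac{r+s-\eta}{1+s}=\rho,\qquad\frac r\Lambda+\eta=\Lambda.\tag{2}$$

A *particle* has a positive mass. In each move it is marked *wrong*, *abstaining* or *right*, and receives the factor $\Lambda$, $1$ or $1/\Lambda$, respectively. Its *multiplier* on a pair is the product of its factors in the earlier moves that cut the pair. Its *weight* on the pair is its mass times that multiplier. Its *active weight* is its total weight on the pairs being cut. A particle may be split into pieces at any time.

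A *play* is a finite collection of particles such that, in every move, the three marks receive the fractions $q_w,q_a,q_r$ of the active weight. A particle is *bad* if it ends with some multiplier above $1$.

**Lemma 3** *Suppose the bad particles of a play carry a fraction $\phi>0$ of the mass. Take one column for each plain move and two equal columns for each double move. On these columns there is an asymmetric $\gamma$-run of error at least $\phi/k$. If all moves are plain, there is also such a symmetric run.*

**Proof:** At first, allow examples to have real multiplicities. For each particle and each class $y$, create an example of class $y$ with the particle's mass. We maintain that its entry for $l$ is the particle's weight on $\{y,l\}$, up to a common normalization. Every cut pair has one positive and one negative class. So, for each mark, the positive and negative examples carry equal active weight.

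In a plain move, let the hypothesis err exactly on the examples marked wrong. Both versions choose $\alpha=\beta=\frac12\ln\rho$, which gives the required factors.

In a double move, scale so that the three marks have active weights $1,s,r$ for each sign. Both hypotheses err on examples marked wrong, and both are correct on examples marked right. On abstaining examples they output $(-,+)$, except that a fraction $\eta/s$ of each negative abstaining example receives $(+,-)$.

The first two identities of (2) show that the votes of the first round satisfy
$$e^{\alpha_1}=\Lambda/\sqrt\rho,\qquad e^{\beta_1}=\sqrt\rho.$$
We claim that $\alpha_2=\beta_1$ and $\beta_2=\alpha_1$. These votes would make the combined factors $\Lambda,1,1/\Lambda$, as required. Where the second prediction is $+$, the correct and incorrect weights would then be $r/\Lambda+s$ and $\Lambda+s-\eta$. Where it is $-$, they would be $r/\Lambda+\eta$ and $\Lambda$. Both sides balance by (2), so these are the votes that the algorithm chooses.

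Every vote is at least $\frac12\ln\rho$, so $\varepsilon_t\le1/(1+\rho)<1/2-\gamma$. A bad particle yields misclassified examples in at least two classes, so the error is at least $2\phi/k$.

Finally, keep the predictions fixed and perturb the finitely many multiplicities to rational values. All cells have positive weight, so the run varies continuously. For a small perturbation the strict inequalities persist, and the error remains at least $\phi/k$. Clear denominators, and give the copies distinct instances. □

For a move, let $Z=q_w\Lambda+q_a+q_r/\Lambda$. Both kinds have $q_r>\Lambda q_w$, so $Z<1$. We call a particle *neutral* in a move if it is split in the proportions of the quotas. Neutral particles meet the quotas on their own, and their weight on each cut pair is multiplied by $Z$.

**Lemma 4** *Suppose that in a move, particles of total active weight $F$ are prescribed to be wrong or right. Suppose a disjoint group, the donor, has active weight $X$, and $F\le q_w(1-Z)X$. Then the quotas can be met with all other particles neutral, and with the donor's weight on each cut pair multiplied by at least $Z^2$.*

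**Proof:** Since $F\le q_wX\le q_rX$, the prescribed marks exceed none of the quotas for the weight $X+F$. Fill the remainder by splitting all donor particles in the same proportions. The weight $X+F$ becomes $Z(X+F)$. The prescribed particles hold at most $\Lambda F\le Z(1-Z)X$ of this, which leaves the donor at least $Z^2X$. □

For each kind of move there are $\sigma,z\in(0,1)$, depending only on $\rho$, such that
$$q_w(1-Z)\ge\sigma/\Lambda^2,\qquad Z^2\ge z.\tag{3}$$
For plain moves we take $z=Z^2=\cosh^{-2}(\frac12\ln\rho)$. For double moves, (3) follows by continuity, because $Z\to1/\rho$ and $q_w\Lambda^2\to1-1/\rho$ as $\Lambda\to\infty$.

### 4.2 Schedules

A *schedule* is a sequence of moves of one kind, divided into consecutive *legs*. Each leg $I$ has a designated pair $P_I$ that all its moves cut. Every leg will have its own donor, whose weight is built up by errors in earlier legs. The following backward scan computes how much mass this requires.

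Let $A=k^4/\sigma$. Start after the last move, with a *demand* $Q(P)=1$ for each pair.

1. On passing move $t$, divide the demand of every pair it cuts by $\Lambda_t$. Call the resulting demands $Q_t(P)$.
2. After passing all moves of a leg $I$, add to $Q(P_I)$ the amount
$$\xi_I=Az^{-|I|}\max\{\Lambda_t^4Q_t(P):t\in I,\ P\text{ cut by move }t\}.$$

The *cost* of the schedule is the largest demand at the end of the scan, or $1$ if that is larger. The scan is monotone and homogeneous in its starting demands. Hence the cost of a concatenation is at most the product of the costs.

**Lemma 5** *A schedule of cost $M$ on $k$ classes has a play in which the bad particles carry at least a fraction $1/(k^2M)$ of the mass.*

**Proof:** For each leg $I$, create a particle called its *runner*. The name refers to all its pieces together. The runner is prescribed wrong in the moves before $I$ that cut $P_I$, is the donor during $I$, and is neutral otherwise. Choose its mass so that its weight on $P_I$ is $\xi_I$ when $I$ begins. Until then, its weight on every other pair is at most its weight on $P_I$.

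Create also a *victim* of mass $1$. Let $G_t(P)$ be the product of the gains of the moves from $t$ onward that cut $P$. For a piece of the victim, call $P$ *alive* before move $t$ if its multiplier on $P$ exceeds $1/G_t(P)$. Prescribe the piece wrong if being right would leave no pair alive, and let it be neutral otherwise.

Some pair is alive initially, and being wrong preserves all alive pairs. Abstaining preserves every pair that being right does. So the whole victim ends bad. Moreover, a piece prescribed wrong in move $t$ has multiplier at most $\Lambda_t^2/G_t(P)$ on every cut pair $P$.

By construction, $Q_t(P)$ equals $1/G_t(P)$ plus the current weight on $P$ of the runners of later legs with designated pair $P$. For $t\in I$, the prescribed active weight therefore satisfies
$$F\le k^2\Lambda_t^2\sum_{P\text{ cut}}Q_t(P)\le\sigma\Lambda_t^{-2}z^{|I|}\xi_I .$$
By (3) and induction through the leg, the donor has active weight at least $z^{|I|}\xi_I$, and Lemma 4 applies in each move.

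The runners' total mass is at most the sum of the final demands. So the total mass is at most $1+\binom k2M\le k^2M$. □

### 4.3 Our codes

We add classes one at a time, keeping $A=k^4/\sigma$ fixed. Call a schedule on the classes $1,\dots,j$ *balanced* if class 1 is always $+$, class 2 is always $-$, and every pair is cut by at least half of the moves.

Fix a power of two $K\ge\max(8,k)$. Let $\Lambda^{(i)}=\sqrt\rho$ for plain moves, and $\Lambda^{(i)}=\rho^{2^{i-1}}$ for double moves. In both cases
$$\Lambda^{(i)}\le\rho\,\Lambda^{(1)}\cdots\Lambda^{(i-1)}.\tag{4}$$
For a positive integer $B$, put
$$G=(\Lambda^{(1)}\cdots\Lambda^{(B)})^{K/2},\qquad H=1+A\rho^4z^{-BK}.$$

**Lemma 6** *Let $\mathcal S$ be a balanced schedule on $j$ classes, $2\le j<k$, of cost at most $G$. There is a balanced schedule on $j+1$ classes that is at least twice as long and has cost at most $H^4$.*

**Proof:** Let $\mathcal S^+$ be $\mathcal S$ with the new class always colored $+$.

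Let $\mathcal R^+$ have two legs, each consisting of $B$ *sweeps* of $K$ moves. In every sweep, class 1 is $+$, class 2 is $-$, and the classes $3,\dots,j$ follow distinct nonconstant rows of the $K\times K$ Sylvester–Hadamard matrix. In the first leg, the new class is $-$ and the designated pair is $P^+=\{1,j+1\}$. In the second, the new class is $+$ and the designated pair is $\{1,2\}$. The moves in the $i$-th sweep from the end of a leg have gain $\Lambda^{(i)}$.

Define $\mathcal S^-$ and $\mathcal R^-$ by reversing the color of the new class and replacing $P^+$ by $\{2,j+1\}$. The new schedule is
$$\mathcal S^+\,\mathcal R^+\,\mathcal S^-\,\mathcal R^-.$$
Every old pair is cut at least half the time in each of the four parts. A pair containing the new class is cut by exactly one of two corresponding moves in the two halves. So the schedule is balanced. It remains to show that $\mathcal S^+\mathcal R^+$ has cost at most $H^2$, since the other half is analogous.

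A pair that is cut in a leg of $\mathcal R^+$ is cut at least $K/2\ge4$ times in each sweep of that leg. Its demand is thus divided by at least $G$. If the scan enters the leg with all demands at most $u$, then (4) gives $\Lambda_t^4Q_t(P)\le\rho^4u$ for the cut pairs. Hence $\xi_I\le(H-1)u$.

Start with all demands equal to $1$. The second leg cuts every pair except $P^+$. After scanning it, we have $Q(P^+)=1$ and $Q(\{1,2\})\le H$, and all other demands are at most $1/G$. The first leg cuts $\{1,2\}$. After scanning it, we have $Q(P^+)\le1+(H-1)H\le H^2$, and all other demands are at most $H/G$.

Raise those other demands to exactly $H/G$, and scan $\mathcal S^+$. The pair $P^+$ is never cut, so its demand is unchanged. Any other pair $\{l,j+1\}$ is cut exactly when $\{l,1\}$ is, and receives no additions. Its demand never exceeds that of $\{l,1\}$, so it affects no $\xi_I$. Since $\mathcal S$ has cost at most $G$, all these demands end at most $H$. □

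**Theorem 3** *Fix $k\ge3$ and $\gamma$. The following hold for all sufficiently large $d$.*

*(a) If $\gamma\le1/12$, some $(n,k,n/2)$ code with $n/2\ge d$ has a symmetric $\gamma$-run of error at least $\exp(-(12\gamma)^kd)$.*

*(b) Some $(n,k,n/2)$ code with $n/2\ge d$ has an asymmetric $\gamma$-run of error at least $(\ln^{(k-3)}d)^{-C}$, where $C$ depends only on $k$ and $\gamma$.*

**Proof:** Implied constants depend on $k$ and $\gamma$. Begin with two classes and a single leg of $n_0=\lceil d/2^{k-3}\rceil$ moves of gain $\Lambda^{(1)}$. The logarithm of its cost is at most
$$L_2=\ln(2A\rho^4)+n_0\ln(1/z).$$
Apply Lemma 6 for $j=2,\dots,k-1$, each time with the least $B$ such that $\ln G\ge L_j$. The logarithm of the next cost is at most
$$L_{j+1}=4\ln(2A\rho^4)+4BK\ln(1/z).$$
The resulting code has relative distance at least $1/2$ and length $n\ge2^{k-2}n_0\ge2d$. By Lemmas 5 and 3, it has a $\gamma$-run of error at least $k^{-3}e^{-L_k}$.

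For (a), use plain moves with $\rho=e^{6\gamma}$, which exceeds $(1+2\gamma)/(1-2\gamma)$ when $\gamma\le1/12$. Then $\ln(1/z)=2\ln\cosh3\gamma\le9\gamma^2$ and $\ln G=3\gamma BK/2$. So $BK\le2L_j/(3\gamma)+K$, and $L_{j+1}\le24\gamma L_j+O(1)$. It follows that
$$L_k\le(24\gamma)^{k-2}\,9\gamma^2n_0+O(1)=\tfrac18(12\gamma)^kd+O(1),$$
which proves (a) for large $d$.

For (b), use double moves with any admissible $\rho$. Now $\ln G=\frac K2(2^B-1)\ln\rho$, so $B=O(\ln L_j)$ and $L_{j+1}=O(\ln L_j)$. Hence $L_k=O(\ln^{(k-2)}d)$, which proves (b). □

## 5 The Best Fixed Code

The codes of Section 4 leave some pairs uncut for long stretches. Avoiding such stretches helps a great deal, but we now show that no fixed code recovers the adaptive rate. Up to a factor in the exponent that depends only on $\gamma$, nothing improves on cycling through the bits of the class number.

**Theorem 4** *The following hold for both versions of AdaBoost.ECC.*

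*(a) On the code of length $n\ge\lceil\log_2k\rceil$ that cycles through the binary digits of $y-1$, every $\gamma$-run has error at most $k\exp(-2\gamma^2\lfloor n/\lceil\log_2k\rceil\rfloor)$.*

*(b) There is $C_\gamma$, independent of $k$, such that every code of length $n\ge n_1(k,\gamma)$ has a $\gamma$-run of error at least $\exp(-C_\gamma n/\log_2k)$.*

**Proof of (a):** In one cycle every pair is cut, and it keeps its weight until it is first cut. So the active weights of the cycle sum to at least the total weight at its start. By Lemma 1, the cycle multiplies the total weight by at most $1-2\gamma^2$. □

**Proof of (b):** Fix an admissible $\rho$ that depends only on $\gamma$, and regard the columns as plain moves.

*Levels.* Give each pair a level, initially $0$. In move $t$, let $\ell_t$ be the least level of a cut pair, and let $P_t$ be a cut pair at that level. Raise by one the level of every cut pair at level $\ell_t$. Let $L$ be the least final level, attained by the pair $P^*$.

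For each $h<L$, every pair was raised from $h$ to $h+1$. So the moves with $\ell_t=h$ together cut all pairs, and there are at least $\log_2k$ of them. Hence
$$L\le n/\log_2k.$$

Call move $t$ *low* if $\ell_t<L$. Write $s\to t$ if $t$ is low, $s<t$, and move $s$ cuts $P_t$. A pair cut in move $s$ has level above $\ell_s$ from then on. Consequently $s\to t$ implies $\ell_s<\ell_t$, and every move that cuts $P^*$ is low.

*Particles.* A victim of mass $1$ is neutral in the moves that do not cut $P^*$. For each coloring that cuts $P^*$, we prescribe the victim's marks at its successive occurrences to be wrong, wrong, right, wrong, right, and so on. Once the coloring has occurred, its wrong marks outnumber its right marks by one or two. So the whole victim ends bad, and its total weight never exceeds $V=k^2\Lambda^{2^{k+1}}$.

Each low move $t$ has a runner. It is prescribed wrong in the moves $s\to t$, is the donor in move $t$, and is neutral otherwise. Nothing is prescribed in moves that are not low. To choose the runners' masses, we must account for their weight on pairs other than their own.

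*Weight on other pairs.* For a pair $P$, imagine a particle that is wrong whenever $P$ is cut and neutral otherwise. Let $\nu_t(P)$ be its total weight before move $t$, and $b_t(P)$ its active weight, both divided by its weight on $P$.

The contribution of a pair $P'$ to $\nu_t(P)$ is unchanged by a move that cuts both or neither of $P$ and $P'$. Any other move multiplies it by $Z$ or by $1/\Lambda\le Z$. So $\nu_t(P)$ is nonincreasing and lies in $[1,k^2]$. If move $t$ cuts $P$, then $b_t(P)\ge1$ and
$$\nu_t(P)-\nu_{t+1}(P)\ge(1-Z)\big(\nu_t(P)-b_t(P)\big).\tag{5}$$

Call a move *irregular* if it changes $\lfloor2\nu(P)/(1-Z)\rfloor$ for some $P$. There are at most $J=2k^4/(1-Z)$ irregular moves.

For $s\to t$, put $R(s,t)=\nu_s(P_t)/b_t(P_t)$, which is at most $k^2$. If $[s,t]$ contains no irregular move, then $\nu_s(P_t)-\nu_{t+1}(P_t)\le(1-Z)/2$. With (5), this gives $\nu_s(P_t)\le b_t(P_t)+1$, so $R(s,t)\le2$.

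*Masses.* Let $D(s,t)$ count the moves in $[s,t)$ that cut $P_t$. If runner $t$ has active weight $X_t$ in move $t$, its active weight in a move $s\to t$ is at most $X_t\Lambda^{-D(s,t)}R(s,t)$. Put $A_0=1/(q_w(1-Z))$. Working backward through the low moves, choose the masses so that
$$X_s=A_0\Big(V+\sum_{t:\,s\to t}X_t\Lambda^{-D(s,t)}R(s,t)\Big).$$
Lemma 4 then applies in every low move, and we obtain a play. The mass of runner $s$ is at most $X_s$.

Expanding the recursion writes $\sum_sX_s$ as a sum over chains $t_0\to\dots\to t_j$. We bound it with three observations.

- Levels increase along a chain, so $j<L$.
- An irregular move lies in at most two of the intervals $[t_{i-1},t_i]$. So the factors $R$ along a chain multiply to at most $2^jk^{4J}$.
- For fixed $t$, the numbers $D(s,t)$ are distinct positive integers. So $\sum_{s:\,s\to t}\Lambda^{-D(s,t)}\le1/(\Lambda-1)$.

Summing over $j$ and the last move $t_j$ gives
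$$\sum_sX_s\le A_0Vk^{4J}n^2C_0^L,\qquad C_0=\max\Big\{1,\frac{2A_0}{\Lambda-1}\Big\}.$$
Here $C_0$ depends only on $\gamma$, and $A_0Vk^{4J}$ depends only on $k$ and $\gamma$. Lemma 3 gives a run of error at least $1/(k(1+\sum_sX_s))$. For large $n$, this is at least $\exp(-(1+\ln C_0)n/\log_2k)$. □

These lower bounds come from the way AdaBoost.ECC weights examples, which ignores the columns still to come. If $\gamma$ is known, a look-ahead in the style of [3] avoids them. Fix all votes at $\frac12\ln\frac{1+2\gamma}{1-2\gamma}$. When forming the weak learner's distribution, discount each entry by $\sqrt{1-4\gamma^2}$ for every remaining round in which it is active. A round multiplies the discounted active weight by at most $\sqrt{1-4\gamma^2}$ and removes one discount from it, so the discounted total never increases. The error on every $(n,k,d)$ code is then at most $(k-1)(1-4\gamma^2)^{d/2}$.

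We have not determined the best dependence on $\gamma$ in Theorem 4.

## References

[1] E. L. Allwein, R. E. Schapire and Y. Singer. *Reducing multiclass to binary: a unifying approach for margin classifiers.* Journal of Machine Learning Research, 1 (2000), pp. 113–141.

[2] T. G. Dietterich and G. Bakiri. *Solving multiclass learning problems via error-correcting output codes.* Journal of AI Research, 2 (1995), pp. 263–286.

[3] Y. Freund. *Boosting a weak learning algorithm by majority.* Information and Computation, 121 (1995), pp. 256–285.

[4] V. Guruswami and A. Sahai. *Multiclass learning, boosting, and error-correcting codes.* COLT 1999, pp. 145–155.

[5] Z. Hao, C. Shen, N. Barnes and B. Wang. *Totally corrective multiclass boosting with binary weak learners.* arXiv:1009.3702.

[6] L. Li. *Multiclass boosting with repartitioning.* ICML 2006.

[7] Y.-S. Lin and C.-N. Hsu. *Boosting multiclass learning with repeating codes.* Technical Report TR-IIS-07-014, Academia Sinica, 2007.

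[8] I. Mukherjee, C. Rudin and R. E. Schapire. *The rate of convergence of AdaBoost.* arXiv:1106.6024.

[9] I. Mukherjee and R. E. Schapire. *A theory of multiclass boosting.* arXiv:1108.2989.

[10] R. E. Schapire. *Using output codes to boost multiclass learning problems.* ICML 1997, pp. 313–321.

[11] R. E. Schapire and Y. Singer. *Improved boosting algorithms using confidence-rated predictions.* Machine Learning, 37 (1999), pp. 297–336.

[12] R. Sun and Y. Ye. *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version.* Mathematical Programming, 185 (2021).

[13] Y. Sun, S. Todorovic, J. Li and D. Wu. *Unifying the error-correcting and output-code AdaBoost within the margin framework.* ICML 2005.

[14] X. Zou and J. Xu. *Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH.* arXiv:2608.01091.
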